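# On the Query Complexity of Gradient-Free Sampling near a Gaussian: A Polynomial Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient-free sampling from a Gaussian prior on $\mathbb R^d$ reweighted by a log-concave likelihood, when the mode is known and the evidence is at least $e^{-K}$. We make two contributions. First, for a Gaussian restricted to a convex set containing the unit ball, we show that drawing one sample, or estimating the mass of the set, takes $\min\{e^K,d\}^{\Theta(1)}$ membership queries. The lower bound is the new part. It shows that symmetric convex bodies of mass at least $1/d$ can force $d^{\Omega(1)}$ queries, so no algorithm has cost $\mathrm{poly}(K)\,d^{o(1)}$. Second, we extend the sampling lower bound to everywhere positive likelihoods that are evaluated exactly, and to warm starts.

## 1 Introduction

Many computations in machine learning reweight a Gaussian by a function that can only be evaluated as a black box. Examples include inference with Gaussian process priors [MAM10], learning from truncated data [DGTZ18], and estimating the probabilities of rare events [AB01, GKH20]. Often the dimension is very large while the reweighting carries little information. It is natural to hope that for a log-concave reweighting the cost is then polynomial in the amount of information and nearly independent of the dimension. We show that this is false.

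### 1.1 Problem set up and related work

Let $\gamma=\mathcal N(0,I_d)$, and let $V:\mathbb R^d\to[0,\infty]$ be convex with $V(0)=0$. The target and its evidence are

$$\pi_V(dx)=Z_V^{-1}e^{-V(x)}\gamma(dx),\qquad Z_V=\int e^{-V}d\gamma\ \ge\ e^{-K}. \tag{1}$$

The mode of $\pi_V$ is the origin, and $\mathrm{KL}(\pi_V\|\gamma)\le K$.

Rejection sampling takes $O(e^K)$ evaluations in every dimension and makes no use of convexity. Importance sampling has a similar exponential cost [CD18]. Random walks use convexity and take $\mathrm{poly}(d)$ evaluations [CV18]. Subset simulation [AB01] and nested sampling [Ski06] aim for the advantages of both. They reduce the task to $\mathrm{poly}(K)$ draws from intermediate distributions and leave those draws to a Markov chain. Dimension-free guarantees for such gradient-free chains are known under Lipschitz or smoothness assumptions [HSV14, GLL22, ALPW24]. To our knowledge, it was open whether convexity alone permits $\mathrm{poly}(K)\,d^{o(1)}$ evaluations.

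### 1.2 On lower bounds for sampling

Existing lower bounds do not decide this question. Those of [CdDL+23] grow logarithmically in $d$ at a fixed condition number. Vempala [Vem26] proves a nearly quadratic bound for uniform sampling from membership queries, using bodies of exponentially small Gaussian mass. For smooth, well-conditioned potentials, $d^{o(1)}$ gradient queries suffice [Ope26]. In that setting Zhou and Suzuki [ZS26] prove a superpolylogarithmic lower bound, and Zou and Wang [ZW26] determine the cost to be $\exp((\log d)^{1/2+o(1)})$.

The last two papers are the closest to ours in method. They stack random fields of different length scales, so that each must be dealt with before the next is visible. Our construction shares this plan. To obtain a polynomial bound, however, consecutive scales must differ by only a constant factor, and the total divergence from $\gamma$ must stay logarithmic.

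### 1.3 Contributions of this work

We prove that $\min\{e^K,d\}^{c}$ evaluations are necessary for an absolute constant $c>0$. The bound applies to all adaptive randomized algorithms, with exact real answers and unlimited computation. For truncated Gaussians, the better of rejection sampling and a random walk is therefore optimal up to a polynomial, whatever the relative sizes of $K$ and $d$.

## 2 Background

### 2.1 Query algorithms

An algorithm knows $d$ and $K$ and evaluates $V$ at adaptively chosen points. Its cost is the largest number of evaluations it makes. It *samples* if the law of its output is within total variation distance $1/3$ of $\pi_V$. It *estimates the evidence* if its output is within a factor $2$ of $Z_V$ with probability at least $2/3$. A distribution $\mu$ is *$3$-warm* for $\pi$ if $\mu(A)\le3\pi(A)$ for all Borel sets $A$.

### 2.2 Terminology and assumptions

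We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. A set is *$r$-separated* if all its pairwise distances exceed $r$. Throughout,

$$L=\min\{K,\log d\}.$$

We consider two classes of targets of the form (1).

**(A)** $V$ is $0$ on a closed convex set $\Omega\supseteq B(0,1)$ and $+\infty$ elsewhere, and $\gamma(\Omega)\ge e^{-K}$. An evaluation is a membership query.

**(B)** $V$ is finite, nonnegative, even and convex, it vanishes on $B(0,1)$, and $Z_V\ge e^{-K}$.

### 2.3 Standard algorithms

Under (A), testing $O(e^K)$ independent Gaussian points suffices for both tasks. Cousins and Vempala [CV18] solve both tasks, for every convex set containing the unit ball, with $d^3\,\mathrm{polylog}(d)$ membership queries at any fixed accuracy and confidence.

## 3 The hard instance

Under $\gamma$, the quantity $|x|^2/d$ fluctuates by only about $d^{-1/2}$. Adding a large multiple of it can thus make a rough function convex while hardly changing that function at typical points. Nazarov's random convex body [Naz03] rests on the same effect, and was used for lower bounds on convexity testing in [CDN+25]. We build our rough function from Smith's max-stable process [Smi90], nested in the manner of Ruelle's cascades [Rue87].

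**Parameters.** Let $n$ be a sufficiently large absolute integer constant. All numerical inequalities below hold for such $n$, uniformly in the other parameters. Given an integer $m\ge1$, choose an integer $D\ge1$ with $m\le2^D\le2m$. Set

$$n_k=n^{2^k},\qquad M_k=n_k^6,\qquad \rho_k=n_k^3,$$

$$a_0=u_0=1,\qquad a_k=n_k^{-5},\quad u_k=n_k^{26}\ \ (k\ge1),\qquad r_k=\frac1{u_kn_k^4},$$

$$H=n^5,\qquad R=n^{42},\qquad \Lambda=n^{200m},\qquad K_0=5n^6m .$$

**Paraboloids.** Let $\nu$ be the measure on functions

$$g(z)=y+\langle\xi,z\rangle-|z|^2/2$$

under which $(y,\xi)$ has measure $e^{-y}dy\otimes\gamma(d\xi)$ on $\mathbb R\times\mathbb R^d$.

**Trees.** Build a random forest in which each node $v$ carries a paraboloid $g_v$. The roots, of depth $0$, form a Poisson process of intensity $M_0\nu$. For $1\le k\le D$, the children of each node of depth $k-1$ form an independent Poisson process of intensity $M_k\nu$. Write $|v|$ for the depth of $v$, and $v\preceq w$ if $v$ is $w$ or an ancestor of $w$. Define

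$$h_w(z)=\sum_{v\preceq w}a_{|v|}\,g_v(u_{|v|}z),\qquad f_v(z)=\sup_{w\succeq v}h_w(z)\quad(v\text{ a root}),$$

$$X(z)=\max\Big\{0,\ \sup_{v\text{ a root}}f_v(z)\Big\}.$$

Note that $f_v\ge g_v$.

**Levels.** Take independent copies $X_1,\dots,X_m$ of $X$, and put

$$S(\theta)=\max_{1\le j\le m}H^jX_j(R^j\theta),$$

$$W(x)=\max\big\{S(x/\sqrt d),\,S(-x/\sqrt d)\big\}+\frac\Lambda2\Big(\frac{|x|^2}d-1\Big).$$

The hard body is $\Omega=\{W\le0\}$. The hard finite potential is $V=2K_0W_+$, where $W_+=\max\{W,0\}$.

Typical points of either target have $S$ small. Finer levels have larger amplitude, so they hide the coarser ones until they are made small. Making one level small requires observing it at several separated places, and the finer levels must be handled afresh at each place. The cost therefore multiplies from level to level. The descendants of a root mask its slope, which stops an algorithm from replacing separated observations by finite differences.

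## 4 Main results

Below, $c$ and $C$ denote positive absolute constants.

### 4.1 Query complexity bounds

**Theorem 1.** *Suppose $L\ge C$. Under (A), the optimal cost of sampling and the optimal cost of estimating the evidence both lie between $e^{cL}$ and $e^{4L}$. The lower bounds hold for origin-symmetric convex bodies. The lower bound for estimation holds even if an error factor of $e^{cL}$ is allowed.*

**Theorem 2.** *Suppose $L\ge C$. Under (B), sampling requires at least $e^{cL}$ exact evaluations.*

**Discussion of the bounds.** At $K=\log d$, the target is within divergence $\log d$ of a known Gaussian, its mean and mode are known, and $d^c$ evaluations are still needed. Hence no algorithm has cost $e^{o(K)}d^{o(1)}$. The scale $K\asymp\log d$ is the smallest at which a polynomial lower bound can hold, because rejection sampling costs $d^{o(1)}$ when $K=o(\log d)$.

### 4.2 Warm starts

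**Theorem 3.** *Suppose $L\ge C$. Consider an algorithm that, for every $V$ satisfying (B), turns one draw from any $3$-warm distribution into an output within total variation distance $L^{-3}$ of $\pi_V$. Its cost is at least $e^{cL}$.*

This applies in particular to all Markov chains that use only evaluations of $V$, however they are tuned.

### 4.3 Properties of the hard instance

The theorems follow from two propositions.

**Proposition 4.** *In any dimension, an algorithm that evaluates $S$ at $Q$ points sees a value $S\le H$ with probability at most $Qe^{-m}$.*

**Proposition 5.** *Suppose $d\ge\Lambda^3$. Almost surely $W$ is finite, even and convex, and $\Omega\subseteq B(0,\sqrt d)$. With probability at least $0.9$,*

$$B(0,1)\subseteq\Omega,\qquad\gamma(\Omega)\ge e^{-K_0},\qquad\gamma(W>\Lambda)\le1/\Lambda .$$

## 5 Proofs

We first state a local lemma about the roots near a single point. From it we deduce Proposition 4, and then Theorems 1 and 2. The remaining subsections prove the lemma, Theorem 3 and Proposition 5.

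**Standard tools.** We use the following facts.

- *Poisson exploration.* Suppose regions of finite intensity are inspected in turn, each chosen from what was seen before. Given the observations, the process on the uninspected region is Poisson with its original intensity. Equivalently, one may draw a fresh Poisson process on each region and discard its points in earlier regions. This is the device behind the exact simulation of max-stable processes [DEO16].
- *Gaussian exploration.* Suppose independent standard Gaussian vectors are observed along orthonormal directions, each chosen from earlier observations and independent randomness. The observed coordinates are i.i.d. standard normal, and the unobserved components remain standard Gaussian.
- *The Vapnik–Chervonenkis inequality* [DGL96, Theorem 12.5]. For $N$ i.i.d. points in $\mathbb R^b$, the empirical measure is within $\delta$ of the true measure on all intersections of at most $J$ halfspaces, except with probability $8(N+1)^{J(b+1)}e^{-N\delta^2/32}$.
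- *The $\chi^2$ lower tail* [LM00]. $\gamma(|x|^2\le d-2\sqrt{dt})\le e^{-t}$.
- *Gaussian correlation* [Roy14]. $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ for symmetric convex sets $A,A'$.

**Two properties of $\nu$.** For any $p$, the pair $(g(p),\nabla g(p))$ again has measure $e^{-y}dy\otimes\gamma$. Indeed, the change of variables has Jacobian one and preserves $y+|\xi|^2/2$. So $\nu$ is translation invariant, and $\nu(g(p)>s)=e^{-s}$. Also,

$$\nu\big(g(z)\ge-s,\ g(z')\ge-s'\big)\le e^{(s+s')/2}\,e^{-|z-z'|^2/8}. \tag{2}$$

To see this, put $r=|z-z'|$. The left side equals $\mathbb E\min\{e^s,e^{s'+\Delta}\}$ with $\Delta\sim\mathcal N(-r^2/2,r^2)$. Now bound the minimum by the geometric mean.

### 5.1 A local game

A *packet at $p$* is a Poisson process of roots with intensity $M_0\nu$ restricted to $\{g(p)\ge-2\}$, together with their trees. By translation invariance we take $p=0$.

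A player, who may be randomized, names distinct points one at a time. The player gives each point $z$ a *class* $\kappa(z)\in\{0,\dots,D+1\}$, and marks some points of class $0$ as *sites*. The first point is the site $0$. Whatever the answers, three rules must be obeyed:

1. At most $n_{D+1}$ points are named.
2. The sites are $r_0$-separated.
3. For each $k\le D$, every $r_k$-separated set of named points of class at most $k$ has at most $n_k$ elements.

At a point of class $0$, the player learns $f_v(z)$ for every root $v$ of the packet. At a site, the player also learns every $g_v(z)$. Other points return nothing.

**Lemma 6.** *With probability at least $1-1/n$, the following hold for all roots $v$ of the packet and all named points $z$.*

**(a)** $f_v(z)\le12n_{\kappa(z)}^2-|z|^2/4$.

**(b)** *If $\kappa(z)=0$, then $f_v(z)\le g_v(z)+1/2$.*

**(c)** *If $\kappa(z)=0$, $q$ is a site within $r_0$ of $z$, and $\max\{g_v(z),g_v(q)\}\ge-2$, then $|g_v(z)-g_v(q)|\le1$.*

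**(d)** *For every site $q$ and set of sites $I$, the number of roots with $g_v(q)>2$ and $g_v<-2$ on $I$ is at least*

$$M_0\Big[\nu\big(g(0)\ge-2,\ g(q)>2,\ g<-2\text{ on }I\big)-\frac1{20n}\Big].$$

For fixed $z$, the gap $f_v(z)-g_v(z)$ is independent of $g_v$, and its law does not depend on $z$. The proof of the lemma will also give

$$\mathbb E\,e^{f_v(z)-g_v(z)}\le2. \tag{3}$$

In particular, the roots with $f_v(z)>s$ have total intensity at most $2M_0e^{-s}$.

### 5.2 Proof of Proposition 4

We may assume that $Q\le e^m$, and that the algorithm is deterministic and never repeats a query. Say that $\theta$ *clears level $j$* if $X_i(R^i\theta)\le1$ for all $i\ge j$. This is vacuous for $j>m$. A query with $S\le H$ clears level $1$. When discussing level $j$, we use the coordinates $z=R^j\theta$.

**Step 1: exploring the instance.** We process each query at levels $j=m,\dots,1$ in turn. If it clears level $j+1$, set $\tau_j=0$. Otherwise set $\tau_j=H^{i-j}$, where $i$ is the largest index with $X_i(R^i\theta)>1$. Then do the following.

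- If the query clears level $j+1$ and is farther than $r_0$ from all earlier level-$j$ sites, it becomes a *level-$j$ site*, and we reveal all roots with $g_v(z)\ge-2$.
- In every case, we then reveal all roots with $f_v(z)>\tau_j$.

Roots are revealed with their whole trees. When $\tau_j=0$, the revealed roots determine $X_j(z)$. When $\tau_j>0$, a root with $f_v(z)\le\tau_j$ contributes at most $H^i<S(\theta)$. Thus roots with $f_v(z)\le\tau_j$ affect neither the answer nor any threshold.

We carry out this exploration by drawing and discarding. Each site receives a fresh packet, from which the roots in previously inspected regions are discarded.

Fix a level-$j$ site $p$. The class of a query $z$ relative to $p$ is the least $k\le D$ such that $|z-p|\le\rho_k$ and $z$ clears level $j+2^k$. It is $D+1$ if there is no such $k$. We read (a)–(d) for the packet at $p$, with origin $p$, these classes, and the level-$j$ sites of class $0$. Rules 1 and 2 hold automatically. Call $p$ *tame* as long as the queries so far obey Rule 3.

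Properties (a)–(c) have two consequences.

**(i)** *At a query of class $\kappa\ge1$, every root of the packet has $f_v(z)\le\tau_j$. If that query is a level-$j$ site, then $g_v(z)<-2$.*

If $|z-p|>\rho_{\kappa-1}$, then (a) gives $f_v(z)\le12n_{\kappa-1}^4-n_{\kappa-1}^6/4<-2$. Otherwise $z$ does not clear level $j+2^{\kappa-1}$. In that case it is not a level-$j$ site, and $\tau_j\ge H^{2^{\kappa-1}}=n_{\kappa-1}^5\ge f_v(z)$.

**(ii)** *A root is retained if and only if $g_v<-2$ at all class-$0$ sites created before $p$.*

The condition is clearly necessary. Suppose it holds. By (i), the root could only be discarded because $f_v(z)>0$ at an earlier query $z$ of class $0$. Then $|z-p|\le7n$ by (a). Some site $q$ created before $p$ lies within $r_0$ of $z$, so $q$ has class $0$. Now (b) and (c) give $g_v(q)>-2$, a contradiction.

**Step 2: failures.** We define measures $\mu_j$ on the query space that increase with time. For $j>m$, let $\mu_j$ be the counting measure of the queries so far. For $j\le m$, call a level-$j$ site $p$ *eligible* if $\mu_{j+1}(B(p,r_0/2))\ge1$ when $p$ is created. An eligible site *fails* if, at some time when it is tame, one of (a)–(d) is false for the queries so far. Let $\varphi_j$ be the counting measure of the level-$j$ sites that have failed, and set

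$$\mu_j=\varphi_j+\sum_{k=0}^Dn_k^{-1/2}\,\mu_{j+2^k}. \tag{4}$$

Eligibility is decided before the packet is drawn. We claim that, given everything drawn earlier, an eligible site $p$ fails with probability at most $1/n$.

Consider a player who holds all the draws except the packet at $p$. The player names $p$, and then the earlier queries. Next the player continues the exploration and the algorithm, naming each new query when level $j$ is reached. Its class, and whether it is a site, are known at that moment. The player retains roots of the packet by the criterion in (ii), ignores them at queries of positive class, and stops just before a rule would be broken.

Suppose (a)–(d) hold in this game. By (i), (ii) and induction on the queries, the simulated and true runs agree for as long as $p$ is tame. So $p$ does not fail, and the claim follows from Lemma 6.

The balls $B(p,r_0/2)$ around level-$j$ sites are disjoint. Hence the number of eligible sites is at most the final total mass $\|\mu_{j+1}\|$, and

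$$\mathbb E\|\mu_j\|\le\frac1n\,\mathbb E\|\mu_{j+1}\|+\sum_{k=0}^Dn_k^{-1/2}\,\mathbb E\|\mu_{j+2^k}\| .$$

The bound $\mathbb E\|\mu_j\|\le Qe^{j-m-1}$ is trivial for $j>m$. Since $e/n+\sum_k(e/\sqrt n)^{2^k}\le1$, it follows for all $j\ge1$ by downward induction. In particular,

$$\mathbb E\|\mu_1\|\le Qe^{-m}. \tag{5}$$

**Step 3: clearing a level requires mass.** Call $z$ *$j$-heavy* if, in level-$j$ coordinates,

$$\mu_j\big(B(z,n^3b^8)\big)\ge b\quad\text{for some }b\ge1 .$$

We prove by downward induction on $j$ that a query clearing level $j$ is $j$-heavy once it has been processed at that level. A query clearing level $1$ then forces $\|\mu_1\|\ge1$, so (5) and Markov's inequality prove the proposition.

For $j>m$, take $b=1$. Now let $j\le m$, and suppose that $z$ clears level $j$ but is not $j$-heavy. By (4), no site within $\rho_0=n^3$ of $z$ has failed, and

$$\mu_{j+2^k}\big(B(z,n^3b^8)\big)<b\sqrt{n_k}\qquad(b\ge1,\ 0\le k\le D). \tag{6}$$

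*Sites near $z$ are tame and eligible.* Let $z'$ be any query so far that clears level $j+2^k$ and has $|z'-z|\le2\rho_k$. By induction, $z'$ was $(j+2^k)$-heavy when it was processed, with some parameter $b'\ge1$. In level-$j$ coordinates, its witnessing ball has radius $n^3b'^8n_k^{-42}$.

If $b'\ge n_k$, this ball lies in $B(z,n^3b^8)$ for $b=b'/\sqrt{n_k}$, contradicting (6). So $b'<n_k$, and the radius is at most $n_k^{-31}\le r_k/2$. Therefore $\mu_{j+2^k}(B(z',r_k/2))\ge1$ has held since $z'$ was processed.

For an $r_k$-separated set of such queries, these balls are disjoint and lie in $B(z,n^3n_k^4)$. By (6) with $b=\sqrt{n_k}$, the set has fewer than $n_k$ elements. It follows that every level-$j$ site within $\rho_0$ of $z$ is tame. The case $k=0$ shows that it is also eligible. Since it has not failed, it satisfies (a)–(d).

*Some root is high at $z$.* There is a site $q^*$ within $r_0$ of $z$. For each site $q$, let $A_q$ be the set of paraboloids with $g(q^*)>2$ for which $q$ is the earliest site with $g(q)\ge-2$. Then $\sum_q\nu(A_q)=e^{-2}$.

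Since $q^*$ is tame, at most $n_k$ sites lie within $\rho_k$ of it, and there are at most $n_{D+1}$ sites in all. By (2), the sites farther than $\rho_0/2$ from $q^*$ contribute at most

$$e^2\Big(ne^{-\rho_0^2/32}+\sum_{k=0}^Dn_{k+1}e^{-\rho_k^2/8}\Big)<0.01 .$$

So one of the at most $n$ remaining sites $q$ has $\nu(A_q)>1/(10n)$. Both $q^*$ and $z$ have class $0$ relative to $q$.

By (d), the packet at $q$ contains a root with $g_v(q^*)>2$ and with $g_v<-2$ at all class-$0$ sites created before $q$. This root is retained, by (ii), and has $g_v(z)>1$, by (c). Hence $X_j(z)>1$, although $z$ clears level $j$. This contradiction completes the induction. ∎

### 5.3 Proof of Theorems 1 and 2

The upper bounds are those of Section 2.3. For the lower bounds, take $m=\lfloor L/(15n^6)\rfloor$. Then $3K_0\le K$ and $\Lambda^3\le d$. One evaluation of $W$ takes two evaluations of $S$.

Let $B_0$ be the centered ball with $\gamma(B_0)=e^{-2K_0}$. By the $\chi^2$ tail bound, its squared radius is at least $d-2\sqrt{2K_0d}$. Outside $B_0$, the quadratic term of $W$ is thus at least $-\Lambda\sqrt{2K_0/d}\ge-1$. Consequently,

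$$x\notin B_0\ \text{ and }\ W(x)\le1\quad\Longrightarrow\quad S(x/\sqrt d)\le2\le H. \tag{7}$$

**Sampling.** Write $\pi_\beta\propto e^{-\beta W_+}\gamma$, and let $\pi_\infty$ be $\gamma$ conditioned on $\Omega$. On the event of Proposition 5, these targets satisfy (B) and (A) respectively. On that event, for $\beta\in[2K_0,\infty]$, we have

$$\pi_\beta(B_0)\le e^{-K_0},\qquad\pi_\beta(W>1)\le e^{-K_0}.$$

Run a sampler of cost $N$, stopping it after $N$ queries if the instance is not admissible. By (7), its output $x$ has $S(x/\sqrt d)\le H$ with probability at least $0.9\,(2/3-2e^{-K_0})\ge1/2$. We make one more evaluation of $S$ at that point. Proposition 4 gives

$$2N+1\ge e^m/2. \tag{8}$$

This proves both sampling bounds.

**Estimation.** Let $\Omega'=\Omega\cap B_0$. On the event of Proposition 5, $\Omega'$ is a symmetric convex body containing $B(0,1)$. By Gaussian correlation,

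$$e^{-3K_0}\le\gamma(\Omega')\le e^{-2K_0}\le e^{-K_0}\gamma(\Omega).$$

So both bodies satisfy (A), and no number is within a factor $e^{K_0/3}$ of both masses. Run an estimator of cost $N$ on both with the same randomness. The two runs must differ with probability at least $1/3$. They differ only if the run on $\Omega$ queries a point of $\Omega\setminus B_0$. By (7) and Proposition 4, $2Ne^{-m}\ge0.3$. ∎

### 5.4 Proof of Lemma 6

**Step 1: nets.** For each $k\le D$, maintain a greedy net. A named point of class at most $k$ joins it if it is farther than $r_k$ from all current members. Let $P_k$ consist of the sites and the nets of index at most $k$. Let $P_{D+1}$ consist of all named points. Then

$$P_0\subseteq\dots\subseteq P_{D+1},\qquad|P_k|\le2n_k,$$

and all points of $P_k$ have class at most $k$. Let $E_k$ be the span of $P_k$, and $\Pi_k$ the orthogonal projection onto $E_k$.

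For $\kappa(z)\le k\le D$, choose $p_k(z)\in P_k$ within $r_k$ of $z$ at the time $z$ is named. Put $p_{D+1}(z)=z$. Suppose that $\kappa(z)\le i\le D$ and that $p\in P_i$ is within $r_i$ of $z$. Summing along the chain $p,p_{i+1}(z),\dots,p_{D+1}(z)$ gives, for every vector $\xi$,

$$|\langle\xi,z-p\rangle|\le\sum_{l=i}^D2r_l\,|\Pi_{l+1}\xi|. \tag{9}$$

**Step 2: a finite tree.** Declare the roots *open*. After each point is named, go through $k=1,\dots,D$ in order. For every open node of depth $k-1$, open all its children $v$ that have $g_v(u_kp)\ge-2$ for some $p\in P_k$.

We run the player on *surrogate answers*, in which $f_v(z)$ is replaced by the maximum of $h_w(z)$ over the open descendants $w$ of depth $D$, or by $0$ if there are none. We will show that, with probability at least $1-1/n$, all surrogate answers are correct and (a)–(d) hold. On that event the true game has the same run, which proves the lemma.

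By Poisson exploration, the open nodes can be generated from an *auxiliary tree* drawn in advance. Its roots form one *slot*. Each of its nodes of depth $k-1$ has $2n_k$ slots of children. A slot of depth $k$ holds a $\mathrm{Poisson}(e^2M_k)$ number of nodes. Each node has independent labels with $y_v+2\sim\mathrm{Exp}(1)$ and $\xi_v\sim\gamma$.

When the $i$-th point of $P_k$ appears, it becomes the base point $p_v$ of the nodes in the $i$-th slots of depth $k$, and we set

$$g_v(u_kz)=y_v+u_k\langle\xi_v,z-p_v\rangle-u_k^2|z-p_v|^2/2 .$$

A non-root node with a base point is open if its parent is open and $g_v(u_kp)<-2$ for all earlier $p\in P_k$. The expected number of auxiliary nodes of depth $k$ is at most $\prod_{i\le k}2e^2n_i^7\le n_k^{16}$.

Given the auxiliary tree and the completed run, the never-opened children of each open node of depth $k-1$ form an independent Poisson process. Its intensity is $M_k\nu$ restricted to $\{g(u_kp)<-2\text{ for all }p\in P_k\}$, and these children carry independent subtrees.

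**Step 3: deeper nodes mask the slopes above them.** Put $\sigma_k=a_ku_k$ and $\Gamma_w=\sum_{v\preceq w}\sigma_{|v|}\xi_v$. Consider the following data:

- the player's random seed, the shape of the auxiliary tree, and all the $y_v$;
- for each node $w$ of depth $k$, the coordinates of $\Gamma_w$ in the Gram–Schmidt basis of $E_{k+1}$, revealed as this space grows.

These data determine the run. Indeed, for $v$ of depth $k$, they determine $\Pi_k\xi_v$ by subtracting the parent's $\Gamma$. They therefore determine $g_v(u_kp)$ for $p\in P_k$, and hence which nodes are open. For $w$ of depth $D$, the value $h_w(z)$ is $\langle\Gamma_w,z\rangle$ plus known terms.

In *experiment $k$*, we apply the same rules to data in which $\Gamma_w$ is replaced by $\sigma_{|w|}\xi_w$ whenever $|w|>k$. Experiment $D$ is the actual one. In experiment $k$, the vectors $\xi_v$ with $|v|\le k$ influence the run only through their coordinates in the basis of $E_{k+1}$. By Gaussian exploration, these coordinates are i.i.d. standard normal, independently of the shape and the $y_v$. We pad each list of coordinates to length $2n_{k+1}=2n_k^2$ with independent normals.

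Let $\mathcal G_k$ be the event that the following hold at the end of the run.

**(G1)** Every node with $|v|\le k$ has $y_v\le n_k^2$ and $|\Pi_{k+1}\xi_v|\le3n_k$.

**(G2)** Take any slot of depth $k$ with a base point $p$, any $q\in P_k$ and any $I\subseteq P_k$. Let $A=\{g:\ g(u_kq)>2,\ g(u_k\,\cdot)<-2\text{ on }I\}$. Then the slot has at least

$$M_k\Big[\nu\big(A\cap\{g(u_kp)\ge-2\}\big)-\frac1{20n_k}\Big]$$

nodes with $g_v\in A$.

In experiment $k$, a given node violates (G1) with probability at most $2e^{-n_k^2/2}$, by Gaussian concentration. For (G2), each set $A$ is an intersection of at most $2n_k+1$ halfspaces in the $2n_k^2+1$ variables formed by $y_v$ and the coordinates of $\xi_v$. The size of a slot is within $M_k/(40n_k)$ of $e^2M_k$, except with probability $2e^{-cn_k^4}$. The Vapnik–Chervonenkis inequality with $\delta=1/(320n_k)$ then gives (G2) for that slot, except with probability $\exp(Cn_k^3\log n_k-cn_k^4)$. Here $c$ and $C$ do not depend on $n$. Summing over nodes and slots, $\mathcal G_k$ fails in experiment $k$ with probability at most $e^{-n_k}$.

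We next compare experiments $k$ and $k+1$ through the joint law of the data and $(\xi_v)_{|v|\le k}$. They differ only when a node of depth $k+1$, with parent $w$, is observed along a new basis vector $\eta$ of $E_{k+2}$. Conditionally, this observation is $\mathcal N(0,\sigma_{k+1}^2)$ in experiment $k$ and $\mathcal N(\langle\Gamma_w,\eta\rangle,\sigma_{k+1}^2)$ in experiment $k+1$.

Split $\eta$ into its components in and orthogonal to the part of $E_{k+1}$ already observed. Since $\sum_{i\le k}\sigma_i^2\le2\sigma_k^2$, in experiment $k$ we get

$$\mathbb E\langle\Gamma_w,\eta\rangle^2\le2\sigma_k^2(2n_{k+1}+1).$$

This also holds conditionally on the shape of the tree. As $\sigma_{k+1}/\sigma_k\ge n_k^{21}$, the chain rule bounds the relative entropy of experiment $k$ with respect to experiment $k+1$ by

$$n_{k+1}^{16}\cdot2n_{k+2}\cdot\frac{\sigma_k^2(2n_{k+1}+1)}{\sigma_{k+1}^2}\le6n_k^{-4}.$$

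Apply Pinsker's inequality to experiments $k,k+1,\dots,D$ in turn. In the actual experiment,

$$\mathbb P(\mathcal G_k\text{ fails})\le e^{-n_k}+\sum_{i\ge k}\sqrt3\,n_i^{-2}\le2n_k^{-2}. \tag{10}$$

**Step 4: open nodes.** Assume that all the events $\mathcal G_k$ hold. Let $v$ be open of depth $k$, and let $z$ be a named point. Put $i=\max\{k,\kappa(z)\}$ and $t=u_k|z-p_v|$.

If $i\le D$ and $p\in P_i$ is within $r_i$ of $z$, then (9) and (G1) give

$$u_k|\langle\xi_v,z-p\rangle|\le7n_i^{-3},\qquad u_k|\langle\xi_v,p-p_v\rangle|\le3n_i(t+n_i^{-4}).$$

If $i=D+1$, then (G1) directly gives $u_k|\langle\xi_v,z-p_v\rangle|\le3n_Dt$. In both cases,

$$g_v(u_kz)\le n_i^2+3n_it+1-t^2/2\le11n_i^2-t^2/4. \tag{11}$$

Now suppose that $\kappa(z)\le k$ and that $p\in P_k$ is within $r_k$ of $z$. If $g_v(u_kz)$ or $g_v(u_kp)$ is at least $-2$, then by (11) both points lie within $8n_k/u_k$ of $p_v$. The quadratic terms then differ by at most $8n_k^{-3}$, and the linear terms by at most $7n_k^{-3}$. Hence

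$$\max\{g_v(u_kz),g_v(u_kp)\}\ge-2\quad\Longrightarrow\quad|g_v(u_kz)-g_v(u_kp)|\le1. \tag{12}$$

Finally, at a point of class $0$, the open nodes of depth greater than $k$ on any path contribute at most

$$\sum_{i>k}11a_in_i^2\le a_k/2. \tag{13}$$

**Step 5: nodes that are never opened.** Condition on the auxiliary tree and the run, so that the points and nets are fixed. For a paraboloid at depth $k\ge1$, define

$$\bar g=\max_{z\text{ named}}\Big[g(u_kz)-n_{\kappa(z)}\mathbf 1\{\kappa(z)>k\}\Big].$$

Consider a fresh subtree below a node of depth $k$. Let $a_kY_k$ be the supremum of $\sum_wa_{|w|}\bar g_w$ over downward paths that start at a child of that node, with the empty path counting as $0$. We claim that

$$\mathbb P(Y_k>s)\le e^{-n_k^2s}\qquad(s\ge1/2,\ 0\le k\le D). \tag{14}$$

This tail bound implies $\mathbb Ee^{2Y_k}\le3$. With a single named point, $Y_0=f_v(0)-g_v(0)$, so (3) follows.

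We have $Y_D=0$. Assume (14) for some $k\ge1$, and put

$$U(\xi)=\sum_{l=k}^D2n_l^{-4}\,|\Pi_{l+1}\xi|.$$

Under $\gamma$, this function has mean at most $1/4$ and Lipschitz constant at most $3n_k^{-4}$. By Gaussian concentration, it also satisfies the tail bound in (14). For independent $U$ and $Y_k$ we thus have $\mathbb Ee^{2(U+Y_k)}\le9$.

Let $p=p_i(z)$ with $i=\max\{k,\kappa(z)\}$. By concavity and (9),

$$g(u_kz)\le g(u_kp)+U(\nabla g(u_kp)).$$

Take a union bound over $i\ge k$ and $p\in P_i$, and use the translation invariance of $\nu$. The expected number of depth-$k$ children of a given node with $\bar g+Y_k>s$ is at most

$$3M_ke^{-s}\Big(2n_k+\sum_{i>k}2n_ie^{-n_i}\Big)\le7n_k^7e^{-s}.$$

So $\mathbb P(Y_{k-1}>s)\le7n_k^7\exp(-s\,a_{k-1}/a_k)$. Since $a_{k-1}/a_k\ge n_{k-1}^5$, this proves (14) for $k-1$.

A never-opened child has $g(u_kp)<-2$ on $P_k$. By the same union bound, the expected number of never-opened children of a given open node with $\bar g+Y_k>0$ is at most

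$$M_k\Big(2n_k\,\mathbb E\big[e^{U+Y_k};\,U+Y_k>2\big]+\sum_{i>k}6n_ie^{-n_i}\Big)\le e^{-n_k}.$$

Here Cauchy–Schwarz bounds the expectation by $3(2e^{-n_k^2})^{1/2}$. Hence no open node has such a child, except with probability $\sum_{k\ge1}n_{k-1}^{16}e^{-n_k}\le n^{-2}$.

On that event, let $w$ be a never-opened node and $w'$ its last open ancestor. Since $\sum_{i\ge1}a_i\le1$, every named point satisfies

$$h_w(z)\le h_{w'}(z)+n_{\kappa(z)}\mathbf 1\{\kappa(z)>0\}. \tag{15}$$

**Step 6: conclusion.** By (10), the events $\mathcal G_k$ and the bound (15) all hold with probability at least $1-1/n$. Assume that they do.

Summing (11) along a path and using (15), with $\kappa=\kappa(z)$, gives

$$f_v(z)\le11n_\kappa^2-\frac{|z|^2}4+\sum_{k\ge1}11a_k(n_k^2+n_\kappa^2)+n_\kappa\le12n_\kappa^2-\frac{|z|^2}4 .$$

This is (a). Property (b) follows from (13) and (15). Properties (c) and (d) are (12) and (G2) at depth $0$.

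It remains to check the surrogate answers. Let $z$ have class $0$. By (15), $f_v(z)=h_w(z)$ for one of the finitely many nodes $w$ that are open at the end of the run.

Suppose that $w$ has depth $k-1<D$, and put $q=p_k(z)$. Partition $\{g(u_kq)>2\}$ according to the first $p\in P_k$ with $g(u_kp)\ge-2$. Some part has $\nu$-measure at least $e^{-2}/(2n_k)>1/(20n_k)$. By (G2), $w$ has an open child with $g(u_kq)>2$. By (12), this child has $g(u_kz)>1$, contradicting the maximality of $h_w(z)$. So $w$ has depth $D$.

Now let $w'\preceq w$ have depth $k\ge1$. Comparing $w$ with the parent of $w'$ and using (13) gives $g_{w'}(u_kz)\ge-1/2$. By (12), $g_{w'}(u_kp_k(z))\ge-2$. By induction on $k$, the whole path to $w$ was already open when $z$ was answered. The surrogate answer was therefore $f_v(z)$. ∎

### 5.5 Proof of Theorem 3

We use the instance of Section 5.3, on the event of Proposition 5. Put $\beta_0=0$ and $\beta_1=1/\Lambda$. For $i\ge1$, put $\beta_{i+1}=(1+\frac1{2K_0})\beta_i$, and stop once $\beta_i\ge2K_0$. There are $O(K_0\log\Lambda)=O(L^2)$ stages, and each $\beta_iW_+$ satisfies (B).

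Let $A_i=\{(\beta_{i+1}-\beta_i)W_+\le1\}$. Then $\pi_{\beta_0}(A_0^c)\le1/\Lambda$. For $i\ge1$,

$$\pi_{\beta_i}(A_i^c)=\pi_{\beta_i}(\beta_iW_+>2K_0)\le e^{-K_0}.$$

The evidence decreases with $\beta$, so $d\pi_{\beta_i}/d\pi_{\beta_{i+1}}\le e$ on $A_i$. Hence $\pi_{\beta_i}$ conditioned on $A_i$ is $3$-warm for $\pi_{\beta_{i+1}}$.

Start with a draw from $\gamma$. At each stage, apply the given algorithm to the output of the previous stage. Each stage adds at most $L^{-3}+e^{-K_0}+1/\Lambda$ to the total variation error, so the final error is below $1/3$ for large $L$. If the algorithm has cost $N$, this is a sampler of cost $O(L^2N)$. The bound (8) gives the result. ∎

### 5.6 Proof of Proposition 5

**Convexity.** Let $\lambda=\sum_{k\le D}a_ku_k^2\le2n^{94m}$. Each function $h_w(z)+\lambda|z|^2/2$ is convex, and $H^mR^{2m}\lambda\le\Lambda$. So $S(\theta)+\Lambda|\theta|^2/2$ is a supremum of convex functions, and $W$ is even and convex.

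By (3), $\mathbb P(X(z)>s)\le2M_0e^{-s}$. Thus $W$ is almost surely finite at all rational points, and by convexity everywhere. Since $S\ge0$, we have $\Omega\subseteq B(0,\sqrt d)$.

**The inner ball and the upper tail.** Call $x$ *good* if $|x|^2\le2d$ and $S\le\Lambda/4$ at the four points $\pm x/\sqrt d$ and $\pm x/(2\sqrt d)$. A good point has $W(x)\le\Lambda$ and $W(x/2)\le0$. The expected $\gamma$-measure of the other points is at most

$$e^{-d/8}+8mM_0\,e^{-\Lambda/(4H^m)}\le0.01/\Lambda .$$

With probability at least $0.99$, their measure is at most $1/\Lambda$. In that case $\gamma(W>\Lambda)\le1/\Lambda$ and $\gamma(2\Omega)>0.96$. A closed symmetric convex set that misses a point of $B(0,2)$ lies in a slab of half-width $2$, which has Gaussian measure below $0.96$. Hence $B(0,1)\subseteq\Omega$.

**The mass.** Let $T=\{d/4\le|x|^2\le d\}$, so that $\gamma(T)\ge0.4$. Define

$$Z=\gamma\{x\in T:\ S(x/\sqrt d)=S(-x/\sqrt d)=0\}\le\gamma(\Omega).$$

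The roots with $f_v(z)>0$ have a total intensity $M'\le2M_0$ that does not depend on $z$. By (2), (3) and Cauchy–Schwarz, the roots that are positive at two points at distance $r$ have intensity at most $2M_0e^{-r^2/8}$.

Take $b\in\{2,4\}$ points $\theta$ at mutual distances at least $1/2$. At level $j$, their distances are at least $R^j/2$. By the Poisson void probability and inclusion–exclusion, $S$ vanishes at all of them with probability between $e^{-bmM'}$ and $1.001\,e^{-bmM'}$.

For $x,x'\in T$, the four points $\pm x/\sqrt d$ and $\pm x'/\sqrt d$ are this far apart unless $|\langle x,x'\rangle|>d/8$. Such pairs have $\gamma\otimes\gamma$-measure at most $2e^{-d/128}$. With $\zeta=\gamma(T)e^{-2mM'}$ and $d\ge\Lambda^3$, we obtain

$$\mathbb EZ\ge\zeta,\qquad\mathbb EZ^2\le1.001\,\zeta^2+2e^{-d/128}\le1.002\,\zeta^2 .$$

By Chebyshev's inequality, $Z\ge\zeta/2\ge e^{-K_0}$ with probability at least $0.99$. ∎

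## 6 Discussion

We have determined, up to a polynomial, the membership-query complexity of sampling and integrating a Gaussian restricted to a convex set that contains the unit ball. Without gradients, a known mode and a logarithmic divergence from the prior do not remove the polynomial dependence on the dimension.

Two questions remain. Our constant $c$ is very small and we have not tried to optimize it, so the exact power of $d$ at $K=\mathrm{polylog}(d)$ is not determined here. The proof also uses the fact that each query reveals slopes along only one new direction. A gradient or a separating hyperplane reveals $d$ numbers at once, and our bounds do not cover those oracles.
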